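\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{S-estimators for structured covariance matrices\\ under independent random effects: a third moment threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study S-estimators of variance components when the $k$ responses of a subject are linear combinations of independent effects. The effects may be skewed, multimodal or heavy tailed, and the design and the linear covariance structure are arbitrary. We show that the bias is controlled by one index $\eta=\sqrt{k}\,\E[\gamma^4/(k+\gamma^2)]$ of the standardized effects~$\gamma$. When $\eta$ is small, the S-functional is unique and the S-estimator is asymptotically normal. When the fourth moment is infinite, the worst logarithmic error of the shape has exact order $\eta+\eta^2$. Hence the bias vanishes as $k\to\infty$, uniformly over all designs, if and only if $t^3\PP(|\gamma|>t)\to0$. For Student effects with $2<\nu<3$ degrees of freedom, a correctly specified model with two variance components can have several S-functionals, and the ratio of the components can be inflated by a factor $\exp(ak^{3-\nu})$. Neither failure occurs for structures that are closed under squaring. For these we also prove uniqueness in every dimension, for Student effects with any degrees of freedom.
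\end{abstract}

\section{Introduction}
\label{sec:intro}
Structured covariance matrices usually come from a mechanism. In a linear mixed effects model the response is a sum of independent random effects and errors, and in a moving average it is a sum of independent innovations. The covariance is then a linear function $V(\theta)$ of a vector of variance components. High breakdown estimators of $\theta$, such as the S-estimators of Copt and Victoria-Feser~\cite{CVF}, are used when normality of the effects is in doubt.

These estimators are well understood at elliptically contoured distributions. There the S-functional is unique and Fisher consistent, see Davies~\cite{Davies} and Lopuha\"a \emph{et al}~\cite{LGR}. Lopuha\"a~\cite{L24} shows that the estimator behaves like a projection of a random matrix of radial type on the covariance structure, so that one scalar $\sigma_1$ describes the efficiency of every scale invariant function of $\theta$. A parallel theory for MM-estimators is given in~\cite{L25}.

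Ellipticity is hard to reconcile with independent effects: for $k\ge2$, a spherical vector with independent coordinates is necessarily normal. The consistency theorem in~\cite{LGR} does allow other distributions, but it assumes that the S-functional is unique and it does not relate the limit to the true variance components. Tatsuoka and Tyler~\cite{TT} prove uniqueness for unstructured covariances at a class of distributions that, after an affine map, are invariant under permutations and sign changes. This leaves open what an S-estimator estimates in a mixed model with non-normal effects. For Gaussian likelihood methods the answer is known, because they remain consistent, see e.g., Jiang~\cite{Jiang}.

Our main objective is to answer this question for arbitrary designs and arbitrary linear structures. If $k$ is the number of responses per subject and $\gamma_1,\gamma_2,\ldots$ are the standardized effects, the answer depends on
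\begin{equation}
\label{eq:eta}
\delta=\max_i\E\left[\frac{\gamma_i^4}{k+\gamma_i^2}\right],
\qquad
\eta=\sqrt{k}\,\delta .
\end{equation}
We prove that every S-functional lies within Kullback--Leibler divergence $C\eta^2$ of the true parameter, and that it is unique when $\eta$ is small. For effects with an infinite fourth moment, a model with two variance components shows that the bound is sharp and that uniqueness fails when $\eta$ is large. The dividing line is the tail $\PP(|\gamma|>t)\asymp t^{-3}$.

The exponent three comes from the projection in~\cite{L24}. An S-estimator discounts an effect once its size is comparable to $\sqrt{k}$, which lowers the apparent variance of that effect by about $\delta$. Together, $k$ such perturbations have Frobenius norm $\eta$. The projection on the structure cannot increase this norm, but it can move a fixed fraction of it into a single eigenvalue.

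A second objective is the limiting distribution. We obtain asymptotic normality without assuming uniqueness, consistency or a nonsingular derivative, and we determine what replaces the scalar $\sigma_1$ for large $k$. A last objective is to identify structures that are safe below the threshold. We show that the quadratic subspaces of Seely~\cite{Seely} have this property.

It has been known since Rocke~\cite{Rocke} that S-estimators give nearly equal weights to normal observations in high dimension. For monotone M-estimators of an unstructured covariance, concentration of the weights at non-elliptical distributions is proved by Couillet \emph{et al}~\cite{CPS} and Romanov \emph{et al}~\cite{RKN}, under stronger moment conditions. We start from the same concentration of Mahalanobis distances. The threshold cannot be seen in those settings, because the unstructured model is quadratic. That the Gaussian likelihood of a linear structure can be multimodal is also known, see Zwiernik \emph{et al}~\cite{ZUR}. At a correctly specified model this is a finite sample effect, whereas the multiple solutions found here belong to the population problem.

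Section~\ref{sec:model} introduces the model. Section~\ref{sec:main} contains the results on bias and uniqueness, Section~\ref{sec:clt} the limiting distribution, and Section~\ref{sec:quadratic} the results for quadratic structures. In Section~\ref{sec:application} we specialize to Student effects. The proofs are collected in the appendix.

\section{Linear models with independent effects}
\label{sec:model}
We observe independent copies $y_1,\ldots,y_n$ of
\begin{equation}
\label{eq:model}
y=X\beta_0+Z\gamma\in\R^k .
\end{equation}
The $k\times q$ matrix $X$ has full column rank and, as in~\cite{CVF}, is the same for all subjects. The matrix $Z$ is $k\times N$, with $N$ arbitrary, and $\Sigma=ZZ^T$ is nonsingular. The covariance structure is $V(\theta)=\theta_1L_1+\cdots+\theta_\ell L_\ell$, with linearly independent symmetric matrices $L_j$ whose span is denoted by $\cV$. It is correctly specified, that is, $\Sigma=V(\theta_0)$ for some $\theta_0$. We write $|\cdot|$ for the determinant of a matrix and $\|\cdot\|$ for the Euclidean or Frobenius norm.

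An \emph{S-functional} is a solution $(\beta,\theta)$ to minimizing $|V(\theta)|$, over $\beta\in\R^q$ and positive definite $V(\theta)$, subject to
\begin{equation}
\label{eq:S}
\E\,\rho\left(\frac{(y-X\beta)^TV(\theta)^{-1}(y-X\beta)}{k}\right)\le\epsilon .
\end{equation}
An \emph{S-estimator} $(\beta_n,\theta_n)$ is defined in the same way with the sample average in place of $\E$. We use the following conditions, in which $p>2$ and $M<\infty$ are fixed.
\begin{itemize}
\item[(C1)] $\rho:[0,\infty)\to[0,1]$ is nondecreasing and twice continuously differentiable, with $\rho(0)=0$, $\rho(1)=\epsilon\in(0,1)$, $\rho'(1)>0$, and $\rho=1$ on some interval $[t_0,\infty)$.
\item[(C2)] $\gamma_1,\ldots,\gamma_N$ are independent, with mean zero, variance one, densities bounded by $M$, and $\E|\gamma_i|^p\le M$.
\item[(C3)] $\rho$ is concave and $\rho''(1)<0$.
\end{itemize}
Condition (C3) is needed only for the lower bounds.

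\begin{example}[Biweight]
As a function of the squared distance, Tukey's biweight is $\rho(t)=1-(1-t/t_0)_+^3$. It satisfies (C1) and (C3) when $t_0$ is determined by $\rho(1)=\epsilon$, and $\epsilon=1/2$ gives the 50\% breakdown estimator. For fixed $\epsilon$, another cut-off merely multiplies $V(\theta)$ by a constant. The normalization $\rho(1)=\epsilon$ therefore has no effect on the shape or on ratios of variance components.
\end{example}

\begin{example}[Mixed effects and moving averages]
The model $y=X\beta_0+\sum_j\sqrt{\theta_{0j}}\,Z_j\gamma^{(j)}$, with known matrices $Z_j$, is of the form~\eqref{eq:model} with $L_j=Z_jZ_j^T$. The factors may be crossed or nested, and balanced or not. A finite moving average is of the form~\eqref{eq:model} with $\cV$ a space of Toeplitz matrices.
\end{example}

\section{Bias and uniqueness of S-functionals}
\label{sec:main}
We measure bias by the Kullback--Leibler divergence from $N_k(X\beta_0,\Sigma)$ to $N_k(X\beta,V)$, where $V=V(\theta)$:
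\[
2\KL(\beta,\theta)=\tr(V^{-1}\Sigma)-k-\log|V^{-1}\Sigma|+(\beta-\beta_0)^TX^TV^{-1}X(\beta-\beta_0).
\]
This quantity is not divided by $k$, so it controls every eigenvalue of $\Sigma^{-1}V$.

\begin{theorem}
\label{th:upper}
Suppose that (C1)--(C2) hold and let $\eta$ be given by~\eqref{eq:eta}. There are constants $C<\infty$ and $\eta_0>0$, depending only on $\rho$, $p$ and $M$, with the following properties.
\begin{itemize}
\item[(i)] An S-functional exists, and every S-functional satisfies $\KL(\beta,\theta)\le C\eta^2$. Moreover, every eigenvalue $\lambda$ of $\Sigma^{-1}V(\theta)$ satisfies $|\log\lambda|\le C(\eta+\eta^2)$.
\item[(ii)] If $\eta\le\eta_0$, the S-functional is unique.
\end{itemize}
\end{theorem}

The constants do not involve $X$, $Z$, the structure, the number of variance components or the condition number of $\Sigma$. Because $\delta\ge1/(k+1)$, part~(ii) concerns subjects with many responses. We have not tried to obtain a numerical value of $\eta_0$.

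The next theorem shows that $\eta$ is the right index for both parts.

\begin{theorem}
\label{th:lower}
Suppose that (C1) and (C3) hold. Let $G$ be a distribution that satisfies the requirements in (C2) and has an infinite fourth moment, and let $\eta=\eta_k(G)$ be its index. There are constants $a>0$ and $\eta_1<\infty$ such that the following holds for all large $k$ and every $X$.
\begin{itemize}
\item[(i)] There is a mixed effects model with two variance components, true value $\theta_0=(1,1)$, and all effects distributed as $G$, in which every S-functional satisfies
\[
\log(\theta_2/\theta_1)\ge a(\eta+\eta^2).
\]
\item[(ii)] If $\eta\ge\eta_1$, there is also such a model with two S-functionals whose values of $\log(\theta_2/\theta_1)$ differ by at least $a\eta^2$.
\end{itemize}
\end{theorem}

Let $b_k(G)$ be the supremum of $\log(\lambda_{\max}/\lambda_{\min})$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of $\Sigma^{-1}V(\theta)$. The supremum is taken over all models~\eqref{eq:model} of dimension $k$ with effects distributed as $G$, and over all their S-functionals. This is the worst possible error in the shape.

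\begin{corollary}
\label{cor:threshold}
Suppose that (C1)--(C3) hold, with effects distributed as $G$. Then
\[
b_k(G)\to0\ \text{ as }k\to\infty
\qquad\text{if and only if}\qquad
t^3\PP(|\gamma|>t)\to0\ \text{ as }t\to\infty .
\]
In that case, for all large $k$, the S-functional is unique in every model of dimension $k$. If $G$ has an infinite fourth moment, then $b_k(G)\asymp\eta+\eta^2$.
\end{corollary}

\begin{remark}
A finite third absolute moment implies the tail condition. In all these models the Gaussian maximum likelihood functional minimizes $\KL$, so it equals $(\beta_0,\theta_0)$ exactly. The failure in Theorem~\ref{th:lower} is caused by the downweighting itself, and it needs neither contamination nor a misspecified covariance.
\end{remark}

\section{Limiting distribution of S-estimators}
\label{sec:clt}
Let $\cL=\Sigma^{-1/2}\cV\,\Sigma^{-1/2}$ be the standardized structure and let $o_1,\ldots,o_N$ be the columns of $O=\Sigma^{-1/2}Z$. We represent the estimated shape by
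\[
S_n=\frac{k\,\Sigma^{-1/2}V(\theta_n)\Sigma^{-1/2}}{\tr(\Sigma^{-1}V(\theta_n))}.
\]

\begin{theorem}
\label{th:clt}
Suppose that (C1)--(C2) hold. The constant $\eta_0$ in Theorem~\ref{th:upper} can be chosen such that the following holds when $\eta\le\eta_0$.
\begin{itemize}
\item[(i)] With probability one, S-estimators exist for all large $n$ and converge to the S-functional $(\beta,\theta)$. Furthermore, $\sqrt{n}(\beta_n-\beta,\theta_n-\theta)$ is asymptotically normal with mean zero.
\item[(ii)] Let $p>4$ and let $S$ be the limit of $S_n$. For $H\in\cL$ with $\tr H=0$ and $\|H\|=1$, the limiting variance of $\sqrt{n}\,\tr\{H(S_n-S)\}$ equals
\begin{equation}
\label{eq:variance}
2+\sum_{i=1}^N(\E\gamma_i^4-3)(o_i^THo_i)^2+o(1),
\end{equation}
where $o(1)$ tends to zero as $k\to\infty$, uniformly in the model and in $H$.
\end{itemize}
\end{theorem}

At an elliptical distribution this limiting variance is $2\sigma_1$ for every $H$, see~\cite{L24}. The first two terms of~\eqref{eq:variance} are the variance of $z^THz$, where $z=O\gamma$, which is what one finds by projecting the standardized sample covariance on $\cL$. The projection principle of~\cite{L24} thus survives for large $k$. The description by a single scalar survives only when the kurtosis term is asymptotically the same for all $H$. For white noise with a Toeplitz structure, for instance, that term is zero.

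\section{Quadratic covariance structures}
\label{sec:quadratic}
Call $\cV$ \emph{quadratic} if it contains $I_k$ and the square of each of its elements. Examples are the unstructured model, compound symmetry, balanced nested designs, and the random coefficient structure $Z_1\Phi Z_1^T+\sigma^2I_k$ with an unrestricted symmetric $\Phi$. The projection on a quadratic structure preserves the order of symmetric matrices, so it cannot amplify small errors in the eigenvalues.

\begin{theorem}
\label{th:quadratic}
Suppose that $\cV$ is quadratic and that (C1) holds.
\begin{itemize}
\item[(i)] Under (C2), all eigenvalues of $\Sigma^{-1}V(\theta)$ tend to one as $k\to\infty$, uniformly over such models and their S-functionals.
\item[(ii)] Instead of (C2), suppose that $\gamma_i=e^{\tau_i/2}\zeta_i$, where $\zeta$ is standard normal in $\R^N$ and $\tau$ is independent of $\zeta$ with a log-concave, possibly degenerate, distribution. If $x\mapsto1-\rho(e^x)$ is log-concave, then for every $k$ there is exactly one S-functional, and it has $\beta=\beta_0$.
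\end{itemize}
\end{theorem}

Part~(ii) needs no moments and does not use $\Sigma\in\cV$. It applies to the biweight and covers Student, Laplace and slash effects. Equal values of $\tau_i$ within a factor give multivariate Student effects. Its proof uses the idea of Eskenazis \emph{et al}~\cite{ENT} of integrating over log-concave logarithmic scales, together with convexity along matrix geometric means, as used by Wiesel~\cite{Wiesel} for M-estimators. For symmetric log-concave distributions, the corresponding concavity follows from Cordero-Erausquin and Rotem~\cite{CER}.

\section{Application}
\label{sec:application}
Take the biweight and standardized Student effects with $\nu>2$ degrees of freedom. Then (C2) holds for every $p\in(2,\nu)$. The quantity $\delta$ has order $k^{1-\nu/2}$ for $\nu<4$, order $(\log k)/k$ for $\nu=4$, and order $1/k$ for $\nu>4$. Our results give the following picture for large $k$.
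\[
\begin{array}{ccc}
\hline
\text{degrees of freedom} & \text{worst error } b_k & \text{unique in every model}\\
\hline
2<\nu<3 & \asymp k^{3-\nu} & \text{no}\\
\nu=3 & \asymp 1 & \text{not decided here}\\
3<\nu<4 & \asymp k^{(3-\nu)/2} & \text{yes}\\
\nu=4 & \asymp k^{-1/2}\log k & \text{yes}\\
\nu>4 & O(k^{-1/2}) & \text{yes}\\
\hline
\end{array}
\]
The orders are the same for every fixed breakdown point, so a larger cut-off does not move the threshold. For quadratic structures the error tends to zero for every $\nu>2$, and the S-functional is unique for every $k$ and every $\nu>0$.

\appendix
\section{Proofs}
Constants $C$ and $a_j$ are positive and depend only on $\rho$, $p$ and $M$; the value of $C$ may change from line to line. The symbols $o(\cdot)$ and $O(\cdot)$ refer to an arbitrary sequence of models with $k\to\infty$. A statement that holds eventually along every such sequence holds for all models with $k$ large enough, and similarly for sequences with $\eta\to0$ or $\eta\to\infty$.

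Write $z=O\gamma$ and note that $OO^T=I$. Let $\|B\|_*$ be the sum of the absolute eigenvalues of a symmetric matrix $B$, and put
\[
\psi(x)=x-1-\log x,\qquad h(x)=\frac{x^2}{k+x},\qquad \chi(x)=\min(|x|,x^2).
\]
On $[0,\infty)$ the function $h$ is convex and increasing, and $h(x)\le\min(x,x^2/k)\le2h(x)$. Jensen's inequality gives $\delta\ge1/(k+1)$, and (C2) gives $\delta=o(1)$. By distinguishing whether $|x|\ge|y|$, one finds
\begin{equation}
\label{eq:elementary}
\chi(x+y)\le4\chi(x)+4\chi(y),
\qquad
(x+y)^2\le4x^2+2T|y|\quad\text{if }|x+y|\le T.
\end{equation}

\begin{lemma}
\label{lem:forms}
Suppose that (C2) holds. For symmetric $B$, let $W_B=z^TBz-\tr B$.
\begin{itemize}
\item[(i)] One can write $W_B=W_B'+W_B''$, where $\E(W_B')^2\le Ck\delta\|B\|^2$ and $\E|W_B''|\le C\delta\|B\|_*\le C\eta\|B\|$. Hence $\E\chi(W_B/k)\le C\delta(\|B\|^2+\|B\|_*)/k$.
\item[(ii)] $\|v^Tz\|_{L^p}\le C\|v\|$ for $v\in\R^k$, and $\|z^TBz\|_{L^{p/2}}\le C\|B\|_*$.
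\item[(iii)] If $Y=(z-m)^TA(z-m)$ with $A\succeq0$ and $m\in\R^k$, then $\PP(Y<t\,\E Y)\le Ct^{1/3}$ for $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $(b_{ij})=O^TBO$ has the same nonzero eigenvalues as $B$, so $\sum b_{ij}^2=\|B\|^2$ and $\sum|b_{ii}|\le\|B\|_*$. Let $W_B''$ be the centered version of $\sum b_{ii}\gamma_i^2\mathbf{1}\{\gamma_i^2>k\}$. Since $\E\gamma_i^2\mathbf{1}\{\gamma_i^2>k\}\le2\delta$, it satisfies the stated bound. The remainder $W_B'$ consists of the off-diagonal part, with variance at most $2\|B\|^2$, and the centered truncated diagonal part, with variance at most $2k\delta\|B\|^2$. As $k\delta\ge1/2$, this proves~(i).

The first inequality in~(ii) is the moment inequality for linear forms in Whittle~\cite{Whittle}. The second follows from it by diagonalizing $B$.

For~(iii) we may assume $A\ne0$ and $t\le1/16$. Diagonalizing $A$ expresses $Y/\E Y$ as a convex combination of variables $Y_j=(v_j^Tz-m_j)^2/(1+m_j^2)$, with unit vectors $v_j$. If this combination is below $t$, then the indices with $Y_j<2t$ carry at least half of the weight. Therefore $\PP(Y<t\,\E Y)\le2\max_j\PP(Y_j<2t)$. A linear combination of independent variables with densities at most $M$, whose coefficient vector has norm one, has density at most $\sqrt2M$, see Rudelson and Vershynin~\cite{RV}. This gives $\PP(Y_j<2t)\le C\{t(1+m_j^2)\}^{1/2}$, which suffices when $m_j^2\le t^{-1/3}$. Otherwise $Y_j<2t$ implies $|v_j^Tz|>|m_j|/2$, which has probability at most $4t^{1/3}$.
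\end{proof}

\paragraph{Reparametrization.}
Write $m=\Sigma^{-1/2}X(\beta-\beta_0)$, which ranges over a subspace $\cM$, and $\Sigma^{1/2}V(\theta)^{-1}\Sigma^{1/2}=cA$, with $c>0$ and $|A|=1$. Then $A$ ranges over the positive definite matrices of determinant one with $A^{-1}\in\cL$, and these include $I$. Let $\lambda_j$ be the eigenvalues of $A$, put $\rho_c(t)=\rho(ct)$, and define
\[
Y=(z-m)^TA(z-m),\qquad J_c(m,A)=k\,\E\rho_c(Y/k),\qquad D=\E Y-k=\sum_j\psi(\lambda_j)+m^TAm .
\]
The S-problem is to maximize $c$ subject to $J_c(m,A)\le k\epsilon$, and
\begin{equation}
\label{eq:KL}
2\KL=cD+k\psi(c).
\end{equation}
The point $(m,A)=(0,I)$ is feasible with $c_0=\epsilon/\sup\rho'$. If $J_c\le k(1+\epsilon)/2$, then $\PP(Y<t_0k/c)\ge(1-\epsilon)/2$. By Lemma~\ref{lem:forms}(iii),
\begin{equation}
\label{eq:compact}
J_c(m,A)\le k(1+\epsilon)/2\quad\Longrightarrow\quad c(k+D)\le Ck .
\end{equation}
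So the feasible points with $c\ge c_0$ form a compact set, and a solution exists. All solutions have the same $c\in[c_0,C]$. They satisfy
\begin{equation}
\label{eq:min}
J_c(m,A)=k\epsilon=\min J_c,
\end{equation}
because a point with $J_c<k\epsilon$ would allow a larger $c$.

\begin{lemma}
\label{lem:local}
Under (C1)--(C2), every sequence of solutions satisfies $c\to1$ and $D=o(k)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:forms}(i), $\|z\|^2/k\to1$ in probability. Hence each fixed $c<1$ is eventually feasible at $(0,I)$, and $\liminf c\ge1$. From~\eqref{eq:compact} we have $\tr A+m^TAm\le Ck$.

Let $\Lambda=\delta^{-1/2}$, so that $\Lambda\to\infty$ and $\Lambda=o(k)$. Let $A_1$ be obtained from $A$ by replacing $\lambda_j$ with $\min(\lambda_j,\Lambda)$, and write $Y=Y_1+Y_2$ according to $A=A_1+(A-A_1)$. Both $\|A_1\|^2$ and $\|A_1m\|^2$ are at most $C\Lambda k$. By Lemma~\ref{lem:forms}(i), $(Y_1-\E Y_1)/k\to0$ in probability. Furthermore,
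\[
\log|A_1|=-\sum_j\{\log(\lambda_j/\Lambda)\}_+\ge-\tr A/\Lambda=-o(k),
\]
and the inequality of the arithmetic and geometric means gives $\E Y_1\ge\tr A_1\ge k-o(k)$.

Take any subsequence along which $c\to c_\infty\ge1$, $\E Y_1/k\to q_1\ge1$ and $\E Y_2/k\to q_2\ge0$. By Lemma~\ref{lem:forms}(iii) there is a constant $t_1>0$ with $\PP(Y_2\ge t_1\E Y_2)\ge1/2$. Thus
\[
\epsilon\ge\tfrac12\rho(c_\infty q_1)+\tfrac12\rho\big(c_\infty(q_1+t_1q_2)\big).
\]
Since $\rho(t)>\epsilon=\rho(1)$ for $t>1$, this forces $c_\infty=q_1=1$ and $q_2=0$.
\end{proof}

\begin{lemma}
\label{lem:compare}
Suppose that (C1)--(C2) hold. For any sequence $(c,m,A)$ with $c\to1$ and $D=o(k)$,
\begin{align}
\label{eq:concentration}
\E\chi(Y/k-1)&\le C(\delta+D/k),\\
\label{eq:compare}
\big|J_c(m,A)-J_c(0,I)-\rho'(1)D\big|&\le C\eta\sqrt{D}+o(D).
\end{align}
\end{lemma}

\begin{proof}
Let $P_1$ and $P_2$ be the spectral projections of $A$ on $(0,2]$ and $(2,\infty)$, and let $B_j=(A-I)P_j$. We have $\psi(x)\ge(x-1)^2/4$ on the first interval and $\psi(x)\ge(x-1)/4\ge x/8$ on the second. Therefore
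\[
\|B_1\|^2\le4D,\qquad \|B_2\|_*\le4D,\qquad \|AP_1m\|^2\le2D,\qquad \|AP_2m\|^2\le8D^2 .
\]
Put $Y_0=\|z\|^2$ and $U=Y-Y_0$. Then $\E U=D$ and $U=U_1+U_2+U_3$, where
\[
U_1=W_{B_1}'-2m^TAP_1z,\qquad U_2=W_{B_1}'',\qquad U_3=W_{B_2}-2m^TAP_2z+D .
\]
By Lemma~\ref{lem:forms},
\[
\E U_1^2\le Ck\delta D,\qquad \E|U_2|\le C\eta\sqrt{D},\qquad \|U_3\|_{L^{p/2}}\le CD .
\]
Since $\eta\sqrt{D}/k=\delta\sqrt{D/k}$, it follows that $\E\chi(U/k)\le C(\delta+D/k)$. Also $\E\chi(Y_0/k-1)\le C\delta$, which proves~\eqref{eq:concentration}. The same bounds show that $\omega=\min\{1,(|Y_0-k|+|U|)/k\}$ satisfies $\E\omega^2\le C(\delta+D/k)$.

Because $\rho'$ is bounded and Lipschitz,
\[
\big|k\rho_c(Y/k)-k\rho_c(Y_0/k)-\rho_c'(1)U\big|\le C|U|\omega .
\]
By H\"older's inequality and $\omega\le1$,
\[
\E|U|\omega\le C\sqrt{k\delta D}\sqrt{\delta+D/k}+C\eta\sqrt{D}+CD\|\omega\|_{L^{p/(p-2)}}
\le C\eta\sqrt{D}+o(D).
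\]
Together with $\rho_c'(1)\to\rho'(1)$ this gives~\eqref{eq:compare}.
\end{proof}

Lemmas~\ref{lem:local} and~\ref{lem:compare} imply that at solutions $Y/k\to1$ in probability, so that
\begin{equation}
\label{eq:dc}
k^{-1}\partial J_c/\partial c=\E\big[(Y/k)\rho'(cY/k)\big]\to\rho'(1)>0 .
\end{equation}
For large $k$, the optimal $c$ is therefore the only value with $\min J_c=k\epsilon$, and~\eqref{eq:min} characterizes the solutions.

\paragraph{Proof of Theorem~\ref{th:upper}.}
\begin{proof}
At a solution $J_c(m,A)\le J_c(0,I)$, so Lemmas~\ref{lem:local} and~\ref{lem:compare} give
\begin{equation}
\label{eq:D}
D\le C\eta^2
\end{equation}
for large $k$. Next, $|\rho_c(1+x)-\rho_c(1)-\rho_c'(1)x|\le C\chi(x)$. From $\E\rho_c(Y/k)=\rho(1)$ and~\eqref{eq:concentration} we get $|\rho(c)-\rho(1)|\le C(\delta+D/k)\le C\delta$, and hence $|c-1|\le C\delta$. By~\eqref{eq:KL}, $\KL\le C\eta^2$ for all $k$ above some constant. For the remaining $k$ the same bound follows from~\eqref{eq:compact}, $c\ge c_0$ and $\eta\ge\sqrt{k}/(k+1)$. The statement about the eigenvalues follows from $\psi(1/\lambda)\le2\KL$. This proves~(i).

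For~(ii), take a sequence with $\eta\to0$, which forces $k\to\infty$. Each $A$ can be written in exactly one way as $A=|S|^{1/k}S^{-1}$, with $S\in\cL$ positive definite and $\tr S=k$. By~\eqref{eq:D}, all solutions belong to the convex set
\[
\mathcal{N}=\big\{(m,S)\in\cM\times\cL:\ \tr S=k,\ \|m\|+\|S-I\|\le C\eta\big\}.
\]
On $\mathcal{N}$ we have $D=O(\eta^2)$, so $Y/k\to1$ in probability by~\eqref{eq:concentration}. We show that $J_c$ is strictly convex on $\mathcal{N}$.

Let $b\in\cM$ and $H\in\cL$ satisfy $\tr H=0$ and $\|b\|^2+\|H\|^2=1$, and denote derivatives along $(m+sb,S+sH)$ at $s=0$ by dots. Put $K=S^{-1}$, $r=z-m$, and
\[
\mu=\tr(KH)/k=\tr\{(K-I)H\}/k=o(1/k).
\]
Direct differentiation gives
\begin{equation}
\label{eq:derivatives}
\dot Y=-|S|^{1/k}\big(r^TBr+2b^TKr\big),
\qquad
\ddot Y=|S|^{1/k}\big(r^T\widetilde Br+4b^TBr+2b^TKb\big),
\end{equation}
where
\[
B=KHK-\mu K,\qquad
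\widetilde B=2KHKHK-2\mu KHK+\{\mu^2-\tr(KHKH)/k\}K .
\]
Since $\|K-I\|=o(1)$, we have $|S|^{1/k}\to1$ and
\[
\|B-H\|=o(1),\qquad \tr B=o(1),\qquad \|\widetilde B\|_*\le C,\qquad \tr\widetilde B=\|H\|^2+o(1).
\]
We may differentiate under the expectation because $\rho'$ has compact support, so
\[
\ddot J_c=\E\big[\rho_c'(Y/k)\ddot Y\big]+k^{-1}\E\big[\rho_c''(Y/k)\dot Y^2\big].
\]
By Lemma~\ref{lem:forms}(ii), $\ddot Y$ is bounded in $L^{p/2}$. Its mean is $\|H\|^2+2\|b\|^2+o(1)$, and $\rho_c'(Y/k)\to\rho'(1)$ boundedly in probability. This determines the first term.

By Lemma~\ref{lem:forms}(i), $\dot Y$ is the sum of a variable with second moment at most $Ck\delta$ and a variable with absolute mean at most $C\eta$. Where $\rho_c''(Y/k)\ne0$ we have $\|r\|^2\le Ck$, and thus $|\dot Y|\le Ck$. By~\eqref{eq:elementary}, the second term is $O(\delta+\eta)$. We conclude that
\begin{equation}
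\label{eq:hessian}
\ddot J_c=\rho'(1)\big(\|H\|^2+2\|b\|^2\big)+o(1),
\end{equation}
uniformly on $\mathcal{N}$ and in $(b,H)$. Eventually $J_c$ has at most one minimizer in $\mathcal{N}$, and (ii) follows from~\eqref{eq:min}.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:lower}.}
\begin{proof}
By monotone convergence, the infinite fourth moment gives $k\delta\to\infty$. Hence
\begin{equation}
\label{eq:small}
\sqrt{\delta}\,(\eta+\eta^2)=o(\eta^2),
\qquad
(\eta+\eta^2)/k=o(\delta).
\end{equation}

\emph{The model.}
Let $\xi$ be a standardized sum of independent variables with distribution $G$. By the central limit theorem and uniform integrability of $\xi^2$, we can take so many terms that $\E h(\xi^2)\le4/k$. Let $\xi_j,\xi_j'$ be independent copies of $\xi$, independent also of $\gamma_1,\gamma_2,\ldots\sim G$. Write $k=k_1+k_2+1$ with $|k_1-k_2|\le1$. For $\kappa\in[0,1/2]$, let $u=y-X\beta_0$ have coordinates
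\[
u_j=
\begin{cases}
\sqrt{\theta_1}\,\gamma_j, & j\le k_1,\\
\sqrt{(1-\kappa)\theta_1}\,\xi_j+\sqrt{\kappa\theta_2}\,\xi_j', & k_1<j<k,\\
\sqrt{\theta_2}\,\xi_k, & j=k .
\end{cases}
\]
This is a mixed effects model with all effects distributed as $G$, and
\[
V(\theta)=\diag\big(\theta_1I_{k_1},\ \{(1-\kappa)\theta_1+\kappa\theta_2\}I_{k_2},\ \theta_2\big).
\]
At $\theta_0=(1,1)$ we have $\Sigma=I$, and $z=u$ has independent coordinates. From $h(x+x')\le2h(x)+2h(x')$ we get $\E h(z_j^2)\le16/k$ for $j>k_1$. Truncating $z_j^2$ at $k$ shows that, for every random variable $0\le\omega\le1$ with $\E\omega^2=O(\delta)$,
\begin{equation}
\label{eq:light}
\E[z_j^2\omega]=O(\sqrt{\delta}),\qquad j>k_1 .
\end{equation}

Put $t=\theta_2/\theta_1$ and $s=\log\{1+\kappa(t-1)\}$. Then
\[
A=\diag(e^xI_{k_1},\,e^{x-s}I_{k_2},\,e^x/t),
\qquad
kx=k_2s+\log t .
\]
Consider sequences $(\kappa,c,m,t)$ with $c\to1$ for which either $D=O(\eta^2)$ or $ks^2+\psi(1/t)+m^TAm=O(\eta^2)$. In both cases $x$ and $s$ are $O(\delta)$, while $\log t$ and $1/t-1$ are $O(\eta+\eta^2)$. By~\eqref{eq:small}, $x=s/2+o(\delta)$. Moreover $\psi(e^x/t)-\psi(1/t)=(e^x-1)(1/t-1)+O(x^2)=o(\eta^2)$. Thus
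\[
D=ks^2/8+\psi(1/t)+m^TAm+o(\eta^2),
\]
so the two conditions are equivalent. By~\eqref{eq:D} they hold at all solutions. We claim that along such sequences
\begin{equation}
\label{eq:expansion}
J_c(m,A)-J_c(0,I)=\rho'(1)\left\{\frac{ks^2}{8}+\psi(1/t)+m^TAm\right\}-\frac{kgs}{4}+o(\eta^2),
\end{equation}
where, with $Y_0=\|z\|^2$,
\[
g=\E\big[\rho_c'(Y_0/k)(z_{k-1}^2-z_1^2)\big]\quad\text{eventually satisfies}\quad a_1\delta\le g\le C\delta .
\]

\emph{The size of $g$.}
The variable $R=(Y_0-z_1^2-z_{k-1}^2)/k$ is independent of $(z_1,z_{k-1})$ and tends to one in probability. Because $z_1$ and $z_{k-1}$ have equal second moments,
\[
g=\E\big[\{\rho_c'(R)-\rho_c'(Y_0/k)\}(z_1^2-z_{k-1}^2)\big].
\]
By (C3), the expression in braces lies between $0$ and $C\min\{1,(z_1^2+z_{k-1}^2)/k\}$. When $R$ is in a fixed small neighborhood of one, it is at least a positive constant times $\min(1,z_1^2/k)$. The part of $g$ with factor $z_1^2$ therefore has exact order $\delta$, and the part with factor $z_{k-1}^2$ is $O(1/k)=o(\delta)$.

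\emph{The expansion.}
Write $Y=Y_0+U_a+U_b$, where
\[
U_a=z^TBz,\qquad B=\diag\big((e^x-1)I_{k_1},(e^{x-s}-1)I_{k_2},0\big),
\]
\[
U_b=(e^x/t-1)z_k^2-2m^TAz+m^TAm .
\]
Here $\|B\|=O(\eta)$, and $e^x/t-1$, $\|Am\|$, $\E|U_b|$ and $\tr B=D-\E U_b$ are all $O(\eta+\eta^2)$. By Lemma~\ref{lem:forms}(i) and~\eqref{eq:small}, the variable $\omega=\min\{1,(|Y_0-k|+|U_a|+|U_b|)/k\}$ has $\E\omega^2=O(\delta)$. From~\eqref{eq:light} and~\eqref{eq:small} we get $\E|U_b|\omega=o(\eta^2)$. Hence
\begin{equation}
\label{eq:stepb}
k\,\E\big[\rho_c(Y/k)-\rho_c((Y_0+U_a)/k)\big]=\rho_c'(1)\E U_b+o(\eta^2).
\end{equation}

Next, $|U_a|\le O(\delta)Y_0$ and $\rho$ is constant on $[t_0,\infty)$, so Taylor's formula gives
\[
\big|k\rho_c((Y_0+U_a)/k)-k\rho_c(Y_0/k)-\rho_c'(Y_0/k)U_a\big|\le Ck^{-1}U_a^2\,\mathbf{1}\{Y_0\le Ck\}.
\]
Apply~\eqref{eq:elementary} to $U_a=(W_B'+\tr B)+W_B''$ with $T=O(k\delta)$. The expectation of the right hand side is then $O(\delta\eta^2+(\eta+\eta^2)^2/k)=o(\eta^2)$. Finally, by the symmetry within each block,
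\[
\E\big[\rho_c'(Y_0/k)U_a\big]=\E\big[\rho_c'(Y_0/k)z_{k-1}^2\big]\tr B-k_1(e^x-1)g
=\rho_c'(1)\E U_a-\frac{kgs}{4}+o(\eta^2),
\]
where we used~\eqref{eq:light}, \eqref{eq:small} and $k_1(e^x-1)=ks/4+o(k\delta)$. Adding~\eqref{eq:stepb} and using $\E U_a+\E U_b=D$ proves~\eqref{eq:expansion}.

\emph{Part (i).}
For a constant $\alpha>0$, define $t_*>1$ by $\psi(1/t_*)=\alpha^2\eta^2$, and let $\kappa_*=\alpha\delta/(t_*-1)$. Since $\psi(1/t)\le\min\{(t-1)^2,\log t\}$ for $t\ge1$,
\begin{equation}
\label{eq:tstar}
t_*-1\ge\max\{\alpha\eta,\ \exp(\alpha^2\eta^2)-1\}.
\end{equation}
In particular $\kappa_*\le k^{-1/2}$. Take $\kappa=\kappa_*$ and let $c$ be optimal. At $m=0$ and $t=t_*$ we have $s=\log(1+\alpha\delta)$, so~\eqref{eq:expansion} is at most
\[
\big\{\tfrac98\rho'(1)\alpha^2-\tfrac14a_1\alpha+o(1)\big\}\eta^2 .
\]
Fix $\alpha$ so small that this is eventually below $-a_2\eta^2$. By~\eqref{eq:min}, the value of~\eqref{eq:expansion} at any solution is then below $-a_2\eta^2$ as well. The terms in braces in~\eqref{eq:expansion} are nonnegative, so every solution has $s\ge a_3\delta$. Because $s\le\kappa_*(t-1)$,
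\begin{equation}
\label{eq:tlarge}
t-1\ge(a_3/\alpha)(t_*-1).
\end{equation}
Together with~\eqref{eq:tstar}, this gives $\log t\ge a(\eta+\eta^2)$ for some constant $a>0$.

\emph{Part (ii).}
Take a sequence with $\eta\to\infty$, which forces $k\to\infty$, and let $\kappa$ vary in $[0,\kappa_*]$. If
\begin{equation}
\label{eq:band}
\alpha^2\eta^2/4\le\log t\le\alpha^2\eta^2/2,
\end{equation}
then $0\le s\le\kappa_*t=o(\delta)$ by~\eqref{eq:tstar}, and $\psi(1/t)\ge\alpha^2\eta^2/4-1$. At a solution with such a $t$, expression~\eqref{eq:expansion} would be positive, contrary to~\eqref{eq:min}. So eventually no solution satisfies~\eqref{eq:band}, for any $\kappa\in[0,\kappa_*]$. For $\kappa=0$ we have $s=0$, and the same argument places all solutions below the band~\eqref{eq:band}. For $\kappa=\kappa_*$, all solutions lie above it by~\eqref{eq:tlarge}.

Now fix $k$. The solutions $(c,m,t)$ stay in a compact set as $\kappa$ varies, and $J_c$ is jointly continuous in $(c,m,t,\kappa)$. Since~\eqref{eq:min} characterizes solutions, a limit of solutions is a solution. The values of $\kappa$ with a solution below the band, and those with a solution above it, are thus two nonempty closed sets that cover $[0,\kappa_*]$. They have a common point, which proves~(ii).
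\end{proof}

\paragraph{Proof of Corollary~\ref{cor:threshold}.}
\begin{proof}
With $\bar G(t)=\PP(|\gamma|>t)$, we have
\[
\frac{k}{2}\bar G(\sqrt{k})\le\delta\le\frac4k\int_0^{\sqrt{k}}t^3\bar G(t)\,dt+2\int_{\sqrt{k}}^\infty t\bar G(t)\,dt .
\]
So $\eta\to0$ if and only if $t^3\bar G(t)\to0$. If this holds, apply Theorem~\ref{th:upper}. If it fails, the fourth moment is infinite. Whenever the fourth moment is infinite, Theorems~\ref{th:upper}(i) and~\ref{th:lower}(i) give $b_k(G)\asymp\eta+\eta^2$, because $\theta_1$ and $\theta_2$ are eigenvalues of $\Sigma^{-1}V(\theta)$ in the model above.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:clt}.}
\begin{proof}
Choose $\eta_0$ so small that the solution is unique, the derivative in~\eqref{eq:dc} is positive, and the Hessian $\mathcal{H}$ of $J_c$ with respect to $(m,S)$ is positive definite there. The last property is available by~\eqref{eq:hessian}.

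Fix the model and let $J_{n,c}$ be the empirical version of $J_c$. The functions $\rho_c(Y/k)$ are mixtures of indicators of complements of ellipsoids, which form a Vapnik--Chervonenkis class. Hence $J_{n,c}\to J_c$ almost surely, uniformly in all parameters. By~\eqref{eq:dc}, each value below the optimal $c$ is eventually feasible for the sample. By~\eqref{eq:compact}, sample solutions then exist and stay in a compact set. Each of their limit points solves the population problem, so they converge to its unique solution.

The sample solution satisfies $\nabla J_{n,c}=0$ and $J_{n,c}=k\epsilon$, where the gradient is taken with respect to $(m,S)$ under $\tr S=k$. These estimating functions are bounded and locally Lipschitz in the parameters, uniformly in $z$. Since $\nabla J_c=0$ at the solution, the derivative of the population equations is block triangular, with diagonal blocks $\mathcal{H}$ and $\partial J_c/\partial c$. It is therefore nonsingular. Theorem~5.21 in van der Vaart~\cite{vdV} now shows that the estimator is asymptotically linear, and (i) follows by the delta method.

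For~(ii), let $(\tilde b,\widetilde H)=\mathcal{H}^{-1}(0,H)$ and let $\dot Y$ be the derivative of $Y$ in this direction. Solving the triangular system shows that the influence function of $\tr(HS_n)$ is
\[
-\rho_c'(Y/k)\dot Y+
\frac{\E\big[\{\rho'(cY/k)+(cY/k)\rho''(cY/k)\}\dot Y\big]}{\E\big[(Y/k)\rho'(cY/k)\big]}\,\{\rho_c(Y/k)-\epsilon\}.
\]
Let $k\to\infty$. As $p>4$, we have $\eta=O(k^{-1/2})$, and~\eqref{eq:hessian} gives $(\tilde b,\widetilde H)=(0,H)/\rho'(1)+o(1)$ in norm. Whittle's inequality~\cite{Whittle} for quadratic forms states that $\|W_B\|_{L^{p/2}}\le C\|B\|$. With~\eqref{eq:derivatives}, it gives $\dot Y=-W_H/\rho'(1)+o(1)$ in $L^{p/2}$. Since $p/2>2$, the first term of the influence function is $W_H+o(1)$ in $L^2$. In the second term the fraction is bounded and $\rho_c(Y/k)-\epsilon\to0$ in $L^2$. The limiting variance is thus $\E W_H^2+o(1)$, which is~\eqref{eq:variance}.
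\end{proof}

\paragraph{Proof of Theorem~\ref{th:quadratic}.}
\begin{proof}
A quadratic structure contains $VH+HV$ for all its elements $V$ and $H$. Hence it contains $VHV$ and all polynomials in $V$. These include the spectral projections of $V$ and, when $V$ is positive definite, all its real powers.

\emph{Part (i).}
It follows that $\cL=\cV$. The orthogonal projection $\Pi$ on $\cL$ preserves positive semidefiniteness. Indeed, if $Q\succeq0$ and $P$ is the spectral projection of $\Pi Q$ on $(-\infty,0)$, then $\tr(P\,\Pi Q)=\tr(PQ)\ge0$, so that $P=0$.

At a solution, put $r=z-m$, $Q=\E[\rho_c'(Y/k)rr^T]$ and $\phi=\E[\rho_c'(Y/k)Y/k]$. Differentiating $J_c$ gives $\tr\{AHA(Q-\phi A^{-1})\}=0$ for all $H\in\cL$. Since $A\cL A=\cL$, this means that $\Pi Q=\phi A^{-1}$. We know that $Y/k\to1$ in probability, so $\phi\to\rho'(1)$. By Lemma~\ref{lem:forms}(ii) and H\"older's inequality, $v^TQv=\{\rho'(1)+o(1)\}\,v^T(I+mm^T)v$, uniformly in $v$. Applying $\Pi$ yields
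\begin{equation}
\label{eq:order}
\{1-o(1)\}I\preceq A^{-1}\preceq\{1+o(1)\}\{I+\Pi(mm^T)\}.
\end{equation}
The derivative of $J_c$ in the direction $m$ also vanishes, that is, $\E[\rho_c'(Y/k)m^TAr]=0$. This gives $m^TAm=o(\|Am\|)$. By the left inequality in~\eqref{eq:order}, $\|Am\|^2\le2m^TAm$ eventually, so $m^TAm=o(1)$. Then $mm^T\preceq o(1)A^{-1}$, and therefore $\Pi(mm^T)\preceq o(1)A^{-1}$. Inserting this in~\eqref{eq:order} shows that all eigenvalues of $A$ tend to one. As $c\to1$, part~(i) follows.

\emph{Part (ii).}
Put $\varphi(t)=1-\rho(t/k)$. Given $\tau$, the vector $u=Z\gamma$ is centered normal with covariance $\Sigma_\tau=Z\diag(e^{\tau_i})Z^T$. The normal probability of a translate of a centered ellipsoid is an even, log-concave and analytic function of the translation, and it vanishes at infinity. Its only maximum is therefore at zero. So any solution has $\beta=\beta_0$, and it remains to minimize $|V|$ subject to
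\[
F(V)=\E\varphi(u^TV^{-1}u)\ge1-\epsilon .
\]
Since $u$ has a density, this constraint bounds the smallest eigenvalue of $V$ from below, and a solution exists by compactness.

For $x\in\R^k$ let $\Gamma(x)=\E\varphi(\sum_je^{x_j}\zeta_j^2)$. Then $F(V)=\E\Gamma(x(V,\tau))$, where $x(V,\tau)$ lists the logarithms of the eigenvalues of $V^{-1}\Sigma_\tau$ in decreasing order. The function $\Gamma$ is positive, symmetric, analytic and nonincreasing in each coordinate. It is log-concave by Pr\'ekopa's theorem on marginals~\cite{Prekopa}, because $x\mapsto\varphi(\sum_je^{x_j})$ and the density of $\log\zeta_j^2$ are log-concave. It is even strictly log-concave. Otherwise $\log\Gamma\le0$ would be affine on a segment, hence constant on a line, whereas $\Gamma\to0$ when any coordinate tends to $+\infty$.

Let $V_0$ and $V_1$ be solutions and let
\[
V=V_0\#V_1=V_0^{1/2}\big(V_0^{-1/2}V_1V_0^{-1/2}\big)^{1/2}V_0^{1/2}\in\cV
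\]
be their geometric mean, which has the same determinant. We use the following facts, see Bhatia~\cite{Bhatia} and Ando and Hiai~\cite{AH}. The mean $S_0\#S_1$ is the largest symmetric $T$ with $\left(\begin{smallmatrix}S_0&T\\T&S_1\end{smallmatrix}\right)\succeq0$. It is monotone in both arguments, and it commutes with inversion and with exterior powers. It is at most $(S_0+S_1)/2$, with equality only if $S_0=S_1$.

For $\tau=(\tau^0+\tau^1)/2$, the first fact gives $\Sigma_\tau\preceq\Sigma_{\tau^0}\#\Sigma_{\tau^1}$. If $\Sigma_{\tau^i}\preceq l_iV_i$ for $i=0,1$, it follows that $\Sigma_\tau\preceq\sqrt{l_0l_1}\,V$. Applying this argument to all exterior powers shows that $x(V,\tau)$ is weakly majorized by the midpoint $\bar x$ of $x(V_0,\tau^0)$ and $x(V_1,\tau^1)$. By the properties of $\Gamma$,
\begin{equation}
\label{eq:PL}
\Gamma(x(V,\tau))^2\ge\Gamma(\bar x)^2\ge\Gamma(x(V_0,\tau^0))\,\Gamma(x(V_1,\tau^1)).
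\end{equation}
Let $f$ be the log-concave density of $\tau$ on the affine hull of its support. The Pr\'ekopa--Leindler inequality gives $F(V)^2\ge F(V_0)F(V_1)$. So $V$ is a solution too, and $F(V)=F(V_0)=F(V_1)=1-\epsilon$.

By Dubuc's theorem~\cite{Dubuc}, three functions with equal positive integrals that satisfy the midpoint hypothesis of the Pr\'ekopa--Leindler inequality are translates of each other almost everywhere, by opposite vectors. Thus for some $w$ and almost all $\tau$,
\[
f(\tau+w)\Gamma(x(V_0,\tau+w))=f(\tau)\Gamma(x(V,\tau))=f(\tau-w)\Gamma(x(V_1,\tau-w)).
\]
With~\eqref{eq:PL} and log-concavity of $f$, this gives $f(\tau+w)f(\tau-w)=f(\tau)^2$. For an integrable $f$ this is possible only if $w=0$. Hence there is a $\tau$ at which the three values of $\Gamma$ agree; when $\tau$ is constant this is immediate.

Strict log-concavity in~\eqref{eq:PL} now gives $x(V_0,\tau)=x(V_1,\tau)$. This vector majorizes $x(V,\tau)$, since the determinants agree. A symmetric strictly log-concave function is strictly Schur-concave, so $x(V,\tau)$ is the same vector. Consequently,
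\[
\tr\big[\{\tfrac12(V_0^{-1}+V_1^{-1})-V_0^{-1}\#V_1^{-1}\}\Sigma_\tau\big]=0 .
\]
The matrix in braces is positive semidefinite and $\Sigma_\tau$ is positive definite. The matrix in braces must vanish, and therefore $V_0=V_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH}
T.~Ando and F.~Hiai. Log majorization and complementary Golden--Thompson type inequalities. \emph{Linear Algebra Appl.}, 197/198:113--131, 1994.

\bibitem{Bhatia}
R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{CVF}
S.~Copt and M.-P. Victoria-Feser. High-breakdown inference for mixed linear models. \emph{J. Amer. Statist. Assoc.}, 101:292--300, 2006.

\bibitem{CER}
D.~Cordero-Erausquin and L.~Rotem. Improved log-concavity for rotationally invariant measures of symmetric convex sets. \emph{Ann. Probab.}, 51:987--1003, 2023.

\bibitem{CPS}
R.~Couillet, F.~Pascal, and J.~W. Silverstein. Robust estimates of covariance matrices in the large dimensional regime. \emph{IEEE Trans. Inform. Theory}, 60:7269--7278, 2014.

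\bibitem{Davies}
P.~L. Davies. Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. \emph{Ann. Statist.}, 15:1269--1292, 1987.

\bibitem{Dubuc}
S.~Dubuc. Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales. \emph{Ann. Inst. Fourier}, 27:135--165, 1977.

\bibitem{ENT}
A.~Eskenazis, P.~Nayar, and T.~Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.}, 46:2908--2945, 2018.

\bibitem{Jiang}
J.~Jiang. REML estimation: asymptotic behavior and related topics. \emph{Ann. Statist.}, 24:255--286, 1996.

\bibitem{L24}
H.~P. Lopuha\"a. Asymptotics of estimators for structured covariance matrices. arXiv:2407.01974, 2024.

\bibitem{L25}
H.~P. Lopuha\"a. Multivariate MM-estimators with auxiliary scale for linear models with structured covariance matrices. arXiv:2511.05134, 2025.

\bibitem{LGR}
H.~P. Lopuha\"a, V.~Gares, and A.~Ruiz-Gazen. S-estimation in linear models with structured covariance matrices. \emph{Ann. Statist.}, 51:2415--2439, 2023.

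\bibitem{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{Rocke}
D.~M. Rocke. Robustness properties of S-estimators of multivariate location and shape in high dimension. \emph{Ann. Statist.}, 24:1327--1345, 1996.

\bibitem{RKN}
E.~Romanov, G.~Kur, and B.~Nadler. Tyler's and Maronna's M-estimators: non-asymptotic concentration results. \emph{J. Multivariate Anal.}, 196:105184, 2023.

\bibitem{RV}
M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015:9594--9617, 2015.

\bibitem{Seely}
J.~Seely. Quadratic subspaces and completeness. \emph{Ann. Math. Statist.}, 42:710--721, 1971.

\bibitem{TT}
K.~S. Tatsuoka and D.~E. Tyler. On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. \emph{Ann. Statist.}, 28:1219--1243, 2000.

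\bibitem{vdV}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Whittle}
P.~Whittle. Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.}, 5:302--305, 1960.

\bibitem{Wiesel}
A.~Wiesel. Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.}, 60:6182--6189, 2012.

\bibitem{ZUR}
P.~Zwiernik, C.~Uhler, and D.~Richards. Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. R. Stat. Soc. Ser. B}, 79:1269--1292, 2017.

\end{thebibliography}
\end{document}
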